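\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Pricing Scheme}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Per}{Per}

\title[Pricing under arbitrarily correlated errors]{Dynamic pricing under arbitrarily correlated choice errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{dynamic pricing, discrete choice, correlation, strong smoothness, scale heterogeneity, Gaussian perimeter}

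\subjclass[2020]{90C25, 91B24, 60E15}

\begin{document}

\begin{abstract}
The stepsize of gradient-based pricing is governed by the Euclidean modulus of smoothness of the consumer surplus. Under nested logit demand this modulus is of order $(1-\rho)^{-1/2}$, where $\rho$ is the largest correlation between two errors, whatever the number $n$ of products. We ask whether every correlation matrix is compatible with such a modulus, and show that it is. It suffices to take Gaussian errors whose common variance is uniformly distributed. No distribution with the same covariance matrix is smoother by a factor of four, whereas the probit model may lose a factor of order $\sqrt{\ln n}$. More generally, we determine the worst-case modulus up to absolute constants for every $n$ and every distribution of the variance $V$. It stays bounded in $n$ if and only if $\EE V^{-1/2}$ is finite and the distribution function of $V$ is H\"older continuous with exponent $\frac12$. Log-concave errors cannot avoid the loss of the probit model. Thus, consumers who differ in the size of their errors allow for long price steps under any pattern of correlations.
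\end{abstract}

\maketitle

\section{Introduction}

An online marketplace has to balance supply and demand for a very large number of products. M\"uller, Nesterov and Shikhman \cite{mns} propose to do this by gradient steps on a convex {\it total expected revenue function}. The admissible stepsize is the inverse of its modulus of smoothness. On the demand side, smoothness is due to the random errors of consumers. For nested logit errors, the modulus of a consumer's surplus is bounded in \cite[Corollary 2.6]{mns} by the inverse of the smallest nest parameter. The same parameters describe the correlations of the errors, see \cite[Proposition 2.1]{mns}. Taken together, the two facts give the bound
\begin{equation}\label{eq:nl}
\frac{1}{\sqrt{1-\rho}},
\end{equation}
where $\rho$ is the largest correlation between the errors of two products. The number $n$ of products does not appear in \eqref{eq:nl}. Only the closest pair matters.

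The correlation matrix of nested logit is very special, since it consists of disjoint blocks. Apartments which resemble each other in location, size and equipment do not fall into such blocks. This raises the question of the present paper:
\begin{center}
\it Is \eqref{eq:nl} a privilege of the block structure, or can every correlation matrix be realized by errors with a modulus of this order?
\end{center}
The usual way to realize arbitrary correlations is the probit model. It does not settle the question, since its modulus may exceed \eqref{eq:nl} by a factor of order $\sqrt{\ln n}$.

We answer the question for the Euclidean norm, which is the norm used for the stepsize in \cite{mns}. {\it Every correlation matrix can be realized.} Normalize the variances as in the nested logit model. Then the least possible modulus lies between
\[
\frac{1}{\pi\sqrt{1-\rho}} \quad\mbox{and}\quad \frac{5}{4\sqrt{1-\rho}},
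\]
for all $n$ and all correlation matrices, singular ones included (Corollary \ref{cor:main}). The upper bound is achieved by probit errors with a {\it random variance} $V$, which is common to all products and uniformly distributed. We may think of a population whose members differ in how attentive they are. Such scale heterogeneity is familiar from empirical work, see e.\,g. \cite{fiebig}.

Our second result tells how much heterogeneity is needed. For every $n$ and every distribution of $V$, we compute the worst-case modulus up to absolute constants (Theorem \ref{thm:general}). The threshold for a bound which is free of $n$ turns out to be H\"older continuity with exponent $\frac12$. Finally, we show that some dispersion in the size of the errors is necessary for any distribution (Theorem \ref{thm:necessary}). In particular, no log-concave distribution works for all correlation matrices. For the maximum norm, in which \eqref{eq:nl} also holds, the answer is negative altogether (Proposition \ref{prop:max}).

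Let us place these results in the literature on {\it smoothness of surplus functions}. A bound for general errors is derived in \cite{prox}. It is a sum over all pairs of products and, hence, grows with $n$. The bounds of \cite{prox} which are free of $n$ concern generalized extreme value models, and are stated in terms of the generating function or the nest parameters. Independent Gaussian errors are treated in \cite{abernethy}, and local Lipschitz continuity of demand in \cite{lipschitz}. Stochastic versions of the pricing schemes under nested logit demand are given in \cite{pasechnyuk}.

The closest mathematical results concern the {\it Gaussian perimeter}. Nazarov's inequality bounds the density of a maximum of $n$ jointly Gaussian variables with variances at least one by $\sqrt{2\ln n}+2$, see \cite{kos,cck}. Its order is sharp. To our knowledge, it has so far provided the best modulus available for all correlation matrices. Theorem \ref{thm:general} extends it, up to a constant, to all Gaussian scale mixtures. The maximal Gaussian perimeter of a convex set in $\R^s$ is of order $s^{1/4}$ by \cite{ball,nazarov}. Livshyts \cite{liv14} finds the order for rotation invariant log-concave measures. Her formula already shows that a dispersed norm reduces the perimeter, although within that class the normalized perimeter still grows with the dimension. We borrow from \cite{nazarov} the two ways of estimating a perimeter, along outer normals and along rays. What we add is to follow these estimates across scales. Our lower bound for arbitrary errors uses random polyhedra, as do \cite{nazarov,liv21}.

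We fix some notation. The components of $v\in\R^n$ are $v^{(1)},\ldots,v^{(n)}$, and $\langle\cdot,\cdot\rangle$ is the standard inner product. By $\gamma$ we denote the standard Gaussian measure on $\R^s$, and by $g$ a random vector with this distribution. A random vector is isotropic if it has mean zero and the identity as covariance matrix. A random variable $Z$ is said to have density at most $\kappa$ if $\PP(Z\in I)\le\kappa|I|$ for all intervals $I$. The componentwise positive part of $x$ is $[x]_+$.

\section{Discrete choice model}

A consumer chooses among $n\ge2$ products the one with the largest utility $v^{(i)}+\epsilon^{(i)}$. The vector $v$ is deterministic. The vector $\epsilon$ of errors has mean zero and covariance matrix $\Sigma$. The surplus function
\[
E(v)=\EE\max_{1\le i\le n}\left(v^{(i)}+\epsilon^{(i)}\right)
\]
is convex. Where it is differentiable, its gradient is the vector of choice probabilities.

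\begin{definition}[Moduli of smoothness]
We denote by $B_2$ and $B_\infty$ the smallest constants such that for all $v,\bar v\in\R^n$:
\[
\begin{array}{rcl}
\|\nabla E(v)-\nabla E(\bar v)\|_2&\le& B_2\|v-\bar v\|_2,\\[3pt]
\|\nabla E(v)-\nabla E(\bar v)\|_1&\le& B_\infty\|v-\bar v\|_\infty.
\end{array}
\]
They are infinite if $E$ has no Lipschitz continuous gradient.
\end{definition}

Note that $B_2\le B_\infty\le nB_2$. The covariance matrix will enter our bounds only through the following numbers.

\begin{definition}[Distance to the closest substitute]
We set
\[
\delta_i=\min_{j\ne i}\sqrt{\Var\left(\epsilon^{(i)}-\epsilon^{(j)}\right)},\qquad \delta=\min_{1\le i\le n}\delta_i.
\]
\end{definition}

We always assume $\delta>0$. The products $B_2\delta$ and $B_\infty\delta$ do not change if $\epsilon$ is multiplied by a positive constant.

\begin{remark}[Nested logit]
Suppose that all errors have the variance $\pi^2/6$ of the Gumbel distribution, and that their largest correlation is $\rho$. Then
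\begin{equation}\label{eq:delta}
\delta=\frac{\pi}{\sqrt3}\sqrt{1-\rho}.
\end{equation}
In the nested logit model, the correlation within a nest with parameter $\mu$ is $1-\mu^2$. The parameter of a nest with a single product plays no role and can be set to one. Then $\sqrt{1-\rho}$ is the smallest nest parameter, and \cite[Corollary 2.6]{mns} reads $B_2\delta\le B_\infty\delta\le\pi/\sqrt3$. \qed
\end{remark}

We first translate smoothness into bounds on densities. Let $\kappa_i\in[0,\infty]$ be the smallest number such that
\[
Z_i(v)=\max_{j\ne i}\left(v^{(j)}+\epsilon^{(j)}\right)-\epsilon^{(i)}
\]
has density at most $\kappa_i$ for all $v\in\R^n$. Letting some of the $v^{(j)}$ tend to $-\infty$, we see that this bound persists if the maximum is taken over any nonempty set of indices $j\neq i$. In economic terms, $\kappa_i$ is the largest sensitivity of the $i$-th choice probability to its own price.

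\begin{lemma}[Smoothness and densities]\label{lem:dens}
\leavevmode
\begin{itemize}
\item[(i)] It holds $\max_i\kappa_i\le B_2\le2\max_i\kappa_i$. If all $\kappa_i$ are finite, then for $v,h\in\R^n$:
\begin{equation}\label{eq:upper}
E(v+h)\le E(v)+\langle\nabla E(v),h\rangle+\sum_{i=1}^n\kappa_i\left(h^{(i)}\right)^2.
\end{equation}
\item[(ii)] For $i\ne j$, the difference $\epsilon^{(j)}-\epsilon^{(i)}$ has density at most $B_2/2$.
\item[(iii)] For $v\in\R^n$ and a nonempty proper subset $S$ of the products,
\[
D=\max_{j\notin S}\left(v^{(j)}+\epsilon^{(j)}\right)-\max_{i\in S}\left(v^{(i)}+\epsilon^{(i)}\right)
\]
has density at most $B_\infty/4$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) As a function of $v^{(i)}$, the surplus equals $\EE\left[v^{(i)}-Z_i(v)\right]_+$ up to a constant. Hence, its right derivative is $\PP\left(Z_i(v)\le v^{(i)}\right)$, which gives $\kappa_i\le B_2$.

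Conversely, let all $\kappa_i$ be finite. Then the convex function $E$ has all partial derivatives and is differentiable. Its $i$-th partial derivative is $\kappa_i$-Lipschitz in $v^{(i)}$ and nonincreasing in the other variables. The partial derivatives sum up to one. These properties survive convolution with a smooth probability density of compact support. The Hessian $M$ of the convolved function therefore has nonpositive off-diagonal entries, zero row sums, and $M_{ii}\le\kappa_i$. Thus,
\[
\langle Mh,h\rangle=\sum_{i<j}|M_{ij}|\left(h^{(i)}-h^{(j)}\right)^2\le2\sum_{i=1}^n\kappa_i\left(h^{(i)}\right)^2.
\]
Shrinking the support of the density yields the remaining assertions.

(ii) Let $B_2$ be finite. Take $h^{(i)}=1$, $h^{(j)}=-1$, and the other components of $h$ equal to zero. The function $t\mapsto\langle\nabla E(v+th),h\rangle$ is $2B_2$-Lipschitz. Put $v^{(i)}=v^{(j)}=0$, and let the other utilities tend to $-\infty$. Then this function converges to $2\,\PP\left(\epsilon^{(j)}-\epsilon^{(i)}\le2t\right)-1$, and the claim follows.

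(iii) Let $B_\infty$ be finite. Take $h$ equal to $1$ on $S$ and to $-1$ elsewhere. Then $\langle\nabla E(v+th),h\rangle=2\,\PP(D\le2t)-1$ is $B_\infty$-Lipschitz in $t$.
\end{proof}

It follows that no distribution can avoid the effect of the closest pair.

\begin{proposition}[Cost of correlation]\label{prop:lower}
For all errors with covariance matrix $\Sigma$ we have
\[
B_2\ge\frac{1}{\sqrt3\,\delta},\qquad \kappa_i\ge\frac{1}{\sqrt{12}\,\delta_i},\quad i=1,\ldots,n.
\]
\end{proposition}

\begin{proof}
If $Z$ has density at most $\kappa$, then $\PP(|Z-\EE Z|>t)\ge1-2\kappa t$, and so
\[
\Var Z\ge\int_0^{1/(2\kappa)}2t(1-2\kappa t)\,dt=\frac{1}{12\kappa^2}.
\]
We apply this to $\epsilon^{(j)}-\epsilon^{(i)}$, whose density is at most $B_2/2$ and at most $\kappa_i$.
\end{proof}

\section{Errors with random variance}

\subsection{Perimeter}
We now introduce the errors which match Proposition \ref{prop:lower}. Write $\Sigma$ as the Gram matrix of vectors $z_1,\ldots,z_n\in\R^s$, i.\,e. $\Sigma_{ij}=\langle z_i,z_j\rangle$. Then $\delta_i=\min_{j\ne i}\|z_j-z_i\|_2$.

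\begin{definition}[Probit with random variance]\label{def:model}
Let $V>0$ be a random variable with $\EE V=1$ which is independent of $g$. The probit errors with random variance $V$ are
\[
\epsilon^{(i)}=\sqrt V\,\langle z_i,g\rangle,\quad i=1,\ldots,n.
\]
\end{definition}

Their covariance matrix is $\Sigma$, and $V=1$ gives the usual probit model. Throughout this section the errors are of this form. We put
\[
c_V=\sqrt{\frac2\pi}\;\EE V^{-1/2}.
\]
The density $f$ of $\sqrt V g^{(1)}$ increases to $c_V/2$ as its argument approaches zero. Hence, Lemma \ref{lem:dens}(ii) provides
\begin{equation}\label{eq:pair}
B_2\ge\frac{c_V}{\delta}.
\end{equation}

Upper bounds will come from the geometry of polyhedra. Let $Q\subset\R^s$ be a convex polyhedron with nonempty interior. Denote its facets by $F_\ell$ and their outer unit normals by $u_\ell$, so that
\[
Q=\left\{x\in\R^s\,\middle|\,\langle u_\ell,x\rangle\le c_\ell\mbox{ for all }\ell\right\}.
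\]
The numbers $c_\ell$ may have any sign. For $r>0$, let $A_\ell(r)$ be the Gaussian area of the facet $F_\ell/r$ of $Q/r$, i.\,e. the surface integral of the density of $\gamma$ over it. We set
\[
A(r)=\sum_\ell A_\ell(r),\qquad \Per(Q)=\EE\left(\frac{A(\sqrt V)}{\sqrt V}\right).
\]
This is the perimeter of $Q$ with respect to the density of $\sqrt Vg$.

\begin{lemma}[Reduction to the perimeter]\label{lem:per}
If $\Per(Q)\le P$ for all such polyhedra $Q$ with at most $n$ facets, then $\kappa_i\le P/\delta_i$ for $i=1,\ldots,n$.
\end{lemma}

\begin{proof}
We have $Z_i(v)=\psi(\sqrt Vg)$ with
\[
\psi=\max_{j\ne i}\psi_j,\qquad \psi_j(x)=v^{(j)}+\langle z_j-z_i,x\rangle.
\]
Put $Q_t=\{\psi\le t\}$ and condition on $V=r^2$. We slice the region $\{\psi=\psi_j\}$ by the level sets of $\psi_j$. By Fubini's theorem, it contributes to the density of $Z_i(v)$ at $t$ the Gaussian area of $\left(Q_t\cap\{\psi_j=t\}\right)/r$, divided by $r\|z_j-z_i\|_2\ge r\delta_i$.

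The vectors $z_j$ are distinct. Hence, for all but finitely many $t$, the half-spaces $\{\psi_j\le t\}$ are distinct, and $Q_t$ is empty or has nonempty interior. For these $t$, every set $Q_t\cap\{\psi_j=t\}$ of positive area is a facet of $Q_t$, and no facet occurs twice. It remains to sum over $j$ and to average over $V$.
\end{proof}

Following \cite{nazarov}, we consider the outer prisms
\[
\left\{x+tu_\ell\,\middle|\,x\in F_\ell/r,\ t>0\right\}.
\]
The nearest point of $Q/r$ to $x+tu_\ell$ is $x$. Therefore, for fixed $r$, the prisms are disjoint from each other and from $Q/r$. With $\tau=c_\ell/r$ we have $\|x+tu_\ell\|_2^2=\|x\|_2^2+2\tau t+t^2$. So the part of the $\ell$-th prism with $t$ in an interval $I$ has the Gaussian measure
\begin{equation}\label{eq:prism}
A_\ell(r)\int_Ie^{-\tau t-t^2/2}\,dt.
\end{equation}
Writing $G(r)=\gamma(Q/r)$, we obtain
\begin{equation}\label{eq:nazarov}
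\sum_\ell A_\ell(r)\int_0^\infty e^{-c_\ell t/r-t^2/2}\,dt\le1-G(r).
\end{equation}

\subsection{Variances with nonincreasing density}
At a single scale $r$, the area $A(r)$ can be arbitrarily large. Its average over the scales cannot.

\begin{lemma}[Average Gaussian perimeter]\label{lem:avg}
For every polyhedron $Q$ as above and every $R>0$ it holds:
\[
\frac1R\int_0^RA(r)\,dr\le\sqrt{\frac2\pi}.
\]
\end{lemma}

\begin{proof}
The density $\varphi_r$ of $rg$ satisfies $r\,\partial_r\varphi_r(x)=-\operatorname{div}\left(x\varphi_r(x)\right)$. We integrate this identity over $Q$. The divergence theorem gives
\[
rG'(r)=-\sum_\ell\frac{c_\ell}{r}A_\ell(r).
\]
Further, $e^{-\tau t}\ge1-\tau t$ implies for all $\tau\in\R$:
\[
\int_0^\infty e^{-\tau t-t^2/2}\,dt\ge\sqrt{\frac\pi2}-\tau.
\]
Inserting both facts into \eqref{eq:nazarov}, we arrive at
\[
\sqrt{\frac\pi2}\,A(r)\le1-G(r)-rG'(r)=\frac{d}{dr}\Big(r\left(1-G(r)\right)\Big).
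\]
The integral of the right-hand side over $(0,R)$ is at most $R$.
\end{proof}

\begin{theorem}[Modulus for a nonincreasing density]\label{thm:monotone}
Let $V$ have a nonincreasing density on $(0,\infty)$. Then, for all $n$ and all $\Sigma$:
\[
\frac{c_V}{\delta}\le B_2\le\frac{2c_V}{\delta},\qquad \kappa_i\le\frac{c_V}{\delta_i},\quad i=1,\ldots,n.
\]
Neither constant in the bounds for $B_2$ can be improved.
\end{theorem}

\begin{proof}
Let $f_V$ be the density of $V$. The function $r\mapsto f_V(r^2)$ is nonincreasing and, hence, a mixture of indicator functions of intervals $(0,R)$. By Lemma \ref{lem:avg},
\[
\Per(Q)=2\int_0^\infty A(r)f_V(r^2)\,dr\le2\sqrt{\frac2\pi}\int_0^\infty f_V(r^2)\,dr=c_V.
\]
The bounds now follow from Lemmas \ref{lem:per} and \ref{lem:dens}(i), and from \eqref{eq:pair}.

For $n=2$ equality holds in \eqref{eq:pair}. For the upper bound take $s=1$ and $z_i=i$, so that $\delta=1$. At the utilities $v^{(i)}=-\eta i^2/2$ with $\eta>0$, the consumer switches from product $i$ to $i+1$ when $\sqrt Vg$ passes $v^{(i)}-v^{(i+1)}=\eta\left(i+\frac12\right)$. Thus, $\nabla^2E(v)$ is the Laplacian of a path with the weights $f\left(\eta\left(i+\frac12\right)\right)$. The latter tend to $c_V/2$ as $\eta\to0$. The largest eigenvalue of the Laplacian with unit weights is $2+2\cos(\pi/n)$. Consequently, $B_2\ge\left(1+\cos(\pi/n)\right)c_V$, which tends to $2c_V$.
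\end{proof}

In other words, adding any number of products to the closest pair at most doubles the modulus. Theorem \ref{thm:monotone} covers e.\,g. the multivariate Laplace distribution, for which $V$ is exponential. The uniform distribution answers our question with better constants.

\begin{corollary}[Least modulus for given correlations]\label{cor:main}
Let $B_2^\star(\Sigma)$ be the infimum of $B_2$ over all distributions of errors with covariance matrix $\Sigma$. Then
\[
\frac{1}{\sqrt3\,\delta}\le B_2^\star(\Sigma)\le\frac{4}{\sqrt\pi\,\delta}.
\]
The upper bound is satisfied by probit errors whose variance $V$ is uniform on $(0,2)$. In particular, if all variances equal $\pi^2/6$, then
\[
\frac{1}{\pi\sqrt{1-\rho}}\le B_2^\star(\Sigma)\le\frac{5}{4\sqrt{1-\rho}}.
\]
\end{corollary}

\begin{proof}
For this $V$ we have $\EE V^{-1/2}=\sqrt2$ and $c_V=2/\sqrt\pi$. We apply Proposition \ref{prop:lower}, Theorem \ref{thm:monotone} and \eqref{eq:delta}, and note that $4\sqrt3\,\pi^{-3/2}<5/4$.
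\end{proof}

\subsection{General variances}
Between a constant and a uniform variance there is a wide range of possibilities. We show that one quantity describes all of them.

\begin{definition}[Concentration of the variance]\label{def:H}
For a random variable $V\ge0$ and $n\ge3$ we set
\[
H_n(V)=\sup\left\{\frac{\PP(\alpha\le V\le\alpha+w)}{\sqrt w}\ \middle|\ \alpha>0,\ w\ge\frac{\alpha}{\ln n}\right\}.
\]
\end{definition}

This is the H\"older constant with exponent $\frac12$ of the distribution function, measured down to the relative resolution $1/\ln n$.

\begin{lemma}[Perimeter for general $V$]\label{lem:general}
If $Q$ has at most $n$ facets, where $n\geq 3$, then
\[
\Per(Q)\le6\,\EE V^{-1/2}+27\,H_n(V).
\]
\end{lemma}

\begin{proof}
Put $T=\sqrt{2\ln n}$. For given $r$, we sort the facets according to $\tau=c_\ell/r$. A facet is called near if $\tau\le4$, middle if $4<\tau\le T$, and far otherwise.

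For a near facet, the integral in \eqref{eq:nazarov} is at least its value for $\tau=4$, which exceeds $1/5$. So the near facets have total area at most $5$. A far facet has at most the area of its hyperplane, which is less than $e^{-T^2/2}=1/n$. Together, both groups contribute at most $6\,\EE V^{-1/2}$ to $\Per(Q)$.

For a middle facet we consider the layer
\[
\Pi_\ell(r)=\left\{x+tu_\ell\ \middle|\ x\in F_\ell/r,\ \frac1\tau\le t\le\frac2\tau\right\}.
\]
Here, $1/T\le t<1/2$. Due to \eqref{eq:prism},
\[
\gamma\left(\Pi_\ell(r)\right)\ge\frac{A_\ell(r)}{\tau}\left(e^{-1}-e^{-2}\right)e^{-1/8}\ge\frac{A_\ell(r)}{5\tau}.
\]
For $y\in\R^s$, let $J(y)$ be the set of those $r$ for which $y$ lies in one of the layers $\Pi_\ell(r)$. This layer is unique, and we write $\tau(y,r)=c_\ell/r$. By Fubini's theorem, the middle facets contribute to $\Per(Q)$ at most
\begin{equation}\label{eq:middle}
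5\int\EE\left(\frac{\tau(y,\sqrt V)}{\sqrt V};\ \sqrt V\in J(y)\right)d\gamma(y).
\end{equation}

The key observation is that $J(y)$ is short. Let $r<r'$ belong to $J(y)$, with the representations
\[
y=x+tu_\ell=x'+t'u_k,\qquad x\in F_\ell/r,\quad x'\in F_k/r'.
\]
Since $x'\in Q/r'$ and $x\in Q/r$, we have
\[
\frac{c_\ell}{r}+t=\langle u_\ell,y\rangle\le\frac{c_\ell}{r'}+t',\qquad
\frac{c_k}{r'}+t'=\langle u_k,y\rangle\le\frac{c_k}{r}+t.
\]
This means that
\begin{equation}\label{eq:sandwich}
0<c_\ell\left(\frac1r-\frac1{r'}\right)\le t'-t\le c_k\left(\frac1r-\frac1{r'}\right).
\end{equation}
In particular, $t\le t'$ and $c_\ell\le c_k$. From $c_\ell/r\ge1/t\ge1/t'$ and \eqref{eq:sandwich} we deduce
\[
1-\frac{r}{r'}\le(t')^2\le\frac14,\qquad
\tau(y,r)\le\frac{r'}{r}\cdot\frac{c_k}{r'}\le\frac43\cdot\frac{2}{t'}.
\]
Both estimates are also true for $r=r'$.

Now fix $r'\in J(y)$, and put $r_0=\left(1-(t')^2\right)r'$. We have shown that all $r\in J(y)$ with $r\le r'$ lie in $[r_0,r']$. Since $(1-x)^{-2}\le1+4x$ for $0\le x\le1/4$, their squares lie in $[\alpha,\alpha+w]$, where
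\[
\alpha=r_0^2,\qquad w=4(t')^2r_0^2\ge\frac{4\alpha}{T^2}\ge\frac{\alpha}{\ln n}.
\]
This interval is admissible in Definition \ref{def:H}. Therefore,
\[
\EE\left(\frac{\tau(y,\sqrt V)}{\sqrt V};\ \sqrt V\in J(y),\ \sqrt V\le r'\right)
\le\frac{8}{3t'r_0}\cdot2t'r_0\,H_n(V)=\frac{16}{3}H_n(V).
\]
The bound does not depend on $r'$. By monotone convergence, it holds for the whole expectation in \eqref{eq:middle}. Hence, the middle facets contribute at most $\frac{80}{3}H_n(V)$.
\end{proof}

For the matching lower bound we need some elementary facts on maxima. They are verified in the Appendix.

\begin{lemma}[Maxima of nearly Gaussian variables]\label{lem:max}
For $\alpha,w>0$ put
\[
b=\max\left\{1,\sqrt{\alpha/w}\right\},\qquad\theta=\PP\left(g^{(1)}>b\right),\qquad m=\left\lceil\frac{1}{8\theta}\right\rceil.
\]
\begin{itemize}
\item[(i)] It holds $\theta\ge e^{-b^2/2}/\left(2\sqrt{2\pi}\,b\right)$ and $m\le\lceil0.4\,e^{b^2}\rceil$.
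\item[(ii)] Let $X_1,\ldots,X_m$ be independent with a common distribution function which differs from the standard normal one by at most $\theta/100$. Then their maximum lies in $[b,b+1/b]$ with probability at least $1/16$.
\item[(iii)] All numbers $x\sqrt y$ with $x\in[b,b+1/b]$ and $y\in[\alpha,\alpha+w]$ lie in one interval of length $\frac52\sqrt w$.
\end{itemize}
\end{lemma}

\begin{theorem}[Worst-case modulus for general $V$]\label{thm:general}
For $n\ge3$ put $\Lambda_n(V)=\EE V^{-1/2}+H_n(V)$. The probit errors with random variance $V$ satisfy
\[
\frac{\Lambda_n(V)}{42}\le\sup_\Sigma B_2\,\delta\le54\,\Lambda_n(V).
\]
The supremum may be taken over all covariance matrices of size $n$, or over the correlation matrices only.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas \ref{lem:general}, \ref{lem:per} and \ref{lem:dens}(i).

For the lower bound let $s=n-1$ and $z_n=\left(-\frac12,\ldots,-\frac12\right)^T$. For $i<n$, let $z_i$ be $z_n$ with the sign of the $i$-th component reversed. These vectors have equal length, so $\Sigma$ is a multiple of a correlation matrix. Moreover, $\delta=1$ and $\epsilon^{(i)}-\epsilon^{(n)}=\sqrt Vg^{(i)}$.

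Take $\alpha>0$ and $w\ge\alpha/\ln n$, and let $b$ and $m$ be as in Lemma \ref{lem:max}. Then $b^2\le\ln n$, and so $m\le\lceil0.4\,n\rceil\le n-1$. The variable $\sqrt V\max_{i\le m}g^{(i)}$ has density at most $\kappa_n\le B_2$. By parts (ii) and (iii) of Lemma \ref{lem:max},
\[
\frac1{16}\,\PP(\alpha\le V\le\alpha+w)\le\frac52\sqrt w\,B_2.
\]
Thus, $H_n(V)\le40B_2$. In addition, $\EE V^{-1/2}\le2B_2$ due to \eqref{eq:pair}.
\end{proof}

Letting $n$ tend to infinity in Definition \ref{def:H}, we obtain the announced threshold.

\begin{corollary}[H\"older threshold]
For probit errors with random variance $V$, the product $B_2\delta$ is bounded over all $n$ and all $\Sigma$ if and only if $\EE V^{-1/2}<\infty$ and the distribution function of $V$ is H\"older continuous with exponent $\frac12$.
\end{corollary}

\begin{remark}[Examples]
We evaluate the order of $\Lambda_n(V)$ in four cases.
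\begin{itemize}
\item {\bfseries Probit.} For $V=1$ we have $H_n(V)=\sqrt{1+\ln n}$. This is the order in Nazarov's inequality.
\item {\bfseries Finitely many levels of attention.} Divide $\left[\frac12,\frac32\right]$ into $k$ equal parts, and let $V$ be uniform on their midpoints. An interval of length $w$ has probability at most $w+1/k$, and each atom has mass $1/k$. So the order is $1+\sqrt{\ln n}/k$. About $\sqrt{\ln n}$ levels already remove the dependence on $n$.
\item {\bfseries Student errors.} For $\nu\ge3$ degrees of freedom, $V=(\nu-2)/\chi^2_\nu$. Its density is $\mathcal O(\sqrt\nu)$, and half of its mass lies within $\mathcal O(1/\sqrt\nu)$ of one. So the order is $\min\{\nu^{1/4},\sqrt{\ln n}\}$.
\item {\bfseries Singular variances.} Let $V-\frac12$ follow the Cantor distribution. Its H\"older exponent is $\ln2/\ln3>\frac12$. So $\Lambda_n(V)$ is bounded, although $V$ has no density. \qed
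\end{itemize}
\end{remark}

\section{Lower bounds for arbitrary errors}

We return to arbitrary distributions. Every vector of errors has a natural random variance, namely its normalized squared Mahalanobis length
\[
V_\epsilon=\frac{\langle\Sigma^+\epsilon,\epsilon\rangle}{\operatorname{rank}\Sigma},
\]
where $\Sigma^+$ is the pseudoinverse. If $\Sigma$ is the Gram matrix of vectors $z_i$ which span $\R^s$, then $\epsilon$ lies in the range of $\Sigma$, and so
\begin{equation}\label{eq:xi}
\epsilon^{(i)}=\langle z_i,\xi\rangle,\qquad V_\epsilon=\frac{\|\xi\|_2^2}{s},
\end{equation}
where $\xi$ is an isotropic linear image of $\epsilon$. We show that the H\"older condition cannot be circumvented by leaving the Gaussian mixtures.

\begin{theorem}[Necessity of a dispersed variance]\label{thm:necessary}
For every sufficiently large $n$ there is a covariance matrix $\Sigma$ such that all errors with this covariance matrix satisfy
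\[
B_2\,\delta\ge\frac{H_n(V_\epsilon)}{160}.
\]
\end{theorem}

\begin{proof}
Put $s=\lceil\sqrt n\rceil$ and $z_n=0$. We draw $z_1,\ldots,z_{n-1}$ independently from the distribution of $g/\sqrt s$. For large $n$ they span $\R^s$ almost surely. Since $\PP\left(\|g\|_2^2\le s/4\right)\le e^{-s/4}$, we have $\delta\ge1/2$ with probability tending to one.

We use the uniform law of large numbers in \cite[Theorem 8.3.23]{vershynin}. For $N$ independent samples and a class of sets of VC dimension $d$, it bounds the expected largest deviation between frequency and probability by an absolute constant times $\sqrt{d/N}$. The half-spaces of $\R^s$ have VC dimension $s+1$. Hence, we may fix the vectors so that they span $\R^s$, that $\delta\ge1/2$, and that
\begin{equation}\label{eq:vc}
\left|\frac{\#\left\{i<n\,\middle|\,\sqrt s\,\langle z_i,u\rangle\le t\right\}}{n-1}-\PP\left(g^{(1)}\le t\right)\right|\le Cn^{-1/4}
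\end{equation}
for all unit vectors $u$ and all $t\in\R$. Here, $C$ is an absolute constant. Let $\Sigma$ be their Gram matrix, and write the errors as in \eqref{eq:xi}.

Take $\alpha>0$ and $w\ge\alpha/\ln n$. We apply Lemma \ref{lem:max} with $4w$ in place of $w$. For large $n$ we have $b^2\le\frac14\ln n$ and, thus,
\[
\theta\ge\frac{n^{-1/8}}{\sqrt{2\pi\ln n}}\ge100\,Cn^{-1/4}.
\]
Let the indices $i_1,\ldots,i_m$ be uniform on $\{1,\ldots,n-1\}$, independent of each other and of $\xi$. Conditionally on $\xi\ne0$, the variables $X_k=\epsilon^{(i_k)}/\sqrt{V_\epsilon}$ fulfill the assumption of Lemma \ref{lem:max}(ii), by \eqref{eq:vc} with $u=\xi/\|\xi\|_2$. Consequently, there is an interval $I$ of length $5\sqrt w$ such that
\[
\PP\left(\max_{1\le k\le m}\epsilon^{(i_k)}-\epsilon^{(n)}\in I\right)\ge\frac1{16}\,\PP(\alpha\le V_\epsilon\le\alpha+w).
\]
The same inequality holds for some fixed choice of the indices. For this choice, the left-hand side is at most $5\sqrt w\,\kappa_n$. We conclude that $H_n(V_\epsilon)\le80B_2\le160B_2\delta$.
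\end{proof}

\begin{corollary}[Log-concave errors]\label{cor:logconcave}
For every sufficiently large $n$ there is a covariance matrix $\Sigma$ such that all log-concave errors with this covariance matrix satisfy
\[
B_2\,\delta\ge\frac{\sqrt{\ln n}}{640}.
\]
\end{corollary}

\begin{proof}
Take $\Sigma$ from Theorem \ref{thm:necessary}. The vector $\xi$ in \eqref{eq:xi} is isotropic and log-concave. By \cite[Theorem 1.1]{gm}, there are absolute constants $c,C>0$ such that for $0\le t\le1$:
\[
\PP\left(\left|\|\xi\|_2-\sqrt s\right|\ge t\sqrt s\right)\le C\exp\left(-c\sqrt s\,t^3\right).
\]
For $t=1/\ln n$ and large $n$ this is at most $1/2$. Choosing $\alpha=(1-t)^2$ and $w=4t$, we get $H_n(V_\epsilon)\ge\frac14\sqrt{\ln n}$.
\end{proof}

Thus, among log-concave distributions the probit model has the best possible order in the worst case. We turn to the maximum norm. Here, Corollary \ref{cor:main} only provides errors with $B_\infty\delta\le4n/\sqrt\pi$. The factor $n$ cannot be avoided.

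\begin{proposition}[Maximum norm]\label{prop:max}
For every $n\ge2$ there is a covariance matrix $\Sigma$ such that all errors with this covariance matrix satisfy
\[
B_\infty\,\delta\ge\frac34(n-1).
\]
\end{proposition}

\begin{proof}
Let $s=1$, $N=(n-1)/2$ and $z_i=i-1-N$, so that $\delta=1$. With $v^{(i)}=-z_i^2/N$ and \eqref{eq:xi}, the utilities are
\[
v^{(i)}+\epsilon^{(i)}=\frac{N\xi^2}{4}-\frac1N\left(z_i-\frac{N\xi}{2}\right)^2.
\]
With probability at least $3/4$ we have $|\xi|\le2$. Then $N\xi/2\in[z_1,z_n]$ is within distance one of some $z_i$ with even index and of some $z_i$ with odd index. So the best even and the best odd utility differ by at most $1/N$. Lemma \ref{lem:dens}(iii) gives $\frac34\le\frac{B_\infty}{4}\cdot\frac2N$.
\end{proof}

\begin{remark}[Equal variances]\label{rem:equal}
In Corollary \ref{cor:logconcave} and Proposition \ref{prop:max}, we may take $\Sigma$ to be a correlation matrix if the lower bounds are divided by six. The argument is given in the Appendix. \qed
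\end{remark}

\section{Dynamics}

We apply our bounds to the market of \cite{mns}. There are $\mathcal N_j$ consumers of type $j=1,\ldots,J$, with observable utilities $a_j\in\R^n$ and surplus function $E_j$. At prices $p$, their expected demand per head is $x_j(p)=\nabla E_j(a_j-p)$. Supplier $k=1,\ldots,K$ earns
\[
\pi_k(p)=\max_{y\in\mathcal Y_k}\ \langle p,y\rangle-\hat c_k(y)-\Gamma_k\|y-\hat y_k\|_2^2,
\]
where $\mathcal Y_k$ is nonempty, closed and convex, $\hat c_k:\R^n\to\R$ is convex, and $\Gamma_k>0$. The supply $y_k(p)=\nabla\pi_k(p)$ is Lipschitz continuous with constant $1/\Gamma_k$. The equilibrium prices are the minimizers over $\R^n_+$ of the total expected revenue
\[
TER(p)=\sum_{k=1}^K\pi_k(p)+\sum_{j=1}^J\mathcal N_jE_j(a_j-p),
\]
since the optimality conditions express market clearing, cf. \cite[Theorem 3.6]{mns}. We assume that an equilibrium price $p^\star$ exists.

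Let now each type $j$ have an arbitrary covariance matrix $\Sigma_j$, with the distances $\delta_{ji}>0$ of the products $i$ to their closest substitutes. Let its errors be as in Definition \ref{def:model}, with $V$ uniform on $(0,2)$. Since Theorem \ref{thm:monotone} bounds every $\kappa_i$ separately, each product can be given its own stepsize.

\begin{tcolorbox}
\begin{algo}\label{algo}
Set $q_0=p_0\in\R^n_+$, $\omega_0=1$, and
\[
h_i=\left(\frac{4}{\sqrt\pi}\sum_{j=1}^J\frac{\mathcal N_j}{\delta_{ji}}+\sum_{k=1}^K\frac1{\Gamma_k}\right)^{-1},\quad i=1,\ldots,n.
\]
For $t=0,1,2,\ldots$:
\begin{itemize}
\item[1)] Observe supply and demand at $q_t$, and put for all $i$
\[
p_{t+1}^{(i)}=\left[q_t^{(i)}-h_i\left(\sum_{k=1}^Ky_k^{(i)}(q_t)-\sum_{j=1}^J\mathcal N_jx_j^{(i)}(q_t)\right)\right]_+;
\]
\item[2)] Put $\omega_{t+1}=\frac12\left(1+\sqrt{1+4\omega_t^2}\right)$;
\item[3)] Extrapolate $q_{t+1}=p_{t+1}+\frac{\omega_t-1}{\omega_{t+1}}\left(p_{t+1}-p_t\right)$.
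\end{itemize}
\end{algo}
\end{tcolorbox}

\begin{theorem}[Rate of convergence]
Pricing Scheme \ref{algo} satisfies for $t\ge1$:
\[
TER(p_t)-TER(p^\star)\le\frac{2}{(t+1)^2}\sum_{i=1}^n\frac{\left(p_0^{(i)}-p^{\star(i)}\right)^2}{h_i}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:upper} and Theorem \ref{thm:monotone}, we have for all $p,d\in\R^n$:
\[
TER(p+d)\le TER(p)+\langle\nabla TER(p),d\rangle+\frac12\sum_{i=1}^n\frac{\left(d^{(i)}\right)^2}{h_i}.
\]
Hence, the convex function $TER$ has modulus at most one in the variables $p^{(i)}/\sqrt{h_i}$. In these variables, the scheme is the fast proximal gradient method on the orthant with unit stepsize. After $t$ steps, its error is at most $2/(t+1)^2$ times the squared initial distance to a minimizer, see \cite[Theorem 10.34]{beck}.
\end{proof}

Let us compare this with nested logit demand. Suppose that all variances are $\pi^2/6$, and put $\beta_j=\sqrt{1-\rho_j}$, where $\rho_j$ is the largest correlation of type $j$. Then \eqref{eq:delta} gives
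\[
h_i\ge\frac45\left(\sum_{j=1}^J\frac{\mathcal N_j}{\beta_j}+\sum_{k=1}^K\frac{1}{\Gamma_k}\right)^{-1}.
\]
This is four fifths of the stepsize in \cite{mns}, now for arbitrary correlation matrices. Products without close substitutes are allowed longer steps. To set the $i$-th stepsize, the pricing agent needs to know from each matrix $\Sigma_j$ only a lower bound on $\delta_{ji}$. A closed formula for the choice probabilities is not required, because the demand is observed.

\section{Conclusion}

The least Euclidean modulus which is compatible with a covariance matrix is determined, within a factor of four, by the closest pair of products. Neither the number of products nor the block structure of nested logit matters for it. What matters for general correlations is that the size of the errors varies across consumers, and Theorem \ref{thm:general} quantifies how much it has to vary. In this sense, the stabilizing effect of errors observed in \cite{mns} is reinforced by their heterogeneity.

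Two questions remain open. Our errors have the prescribed covariances, but their marginals are not Gumbel. We do not know which correlation matrices can be realized with a modulus of order \eqref{eq:nl} within the generalized nested logit family. Further, for the maximum norm the least value of $B_\infty\delta$ ranges from a constant for block matrices to the order $n$ in Proposition \ref{prop:max}. It would be interesting to describe it for every covariance matrix.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Let $\varphi$ be the standard normal density on $\R$.

(i) The classical estimate $\theta\ge\varphi(b)\,b/(1+b^2)$ and $b\ge1$ give the first claim. Together with $b\le e^{(b^2-1)/2}$, it implies
\[
\frac{1}{8\theta}\le\frac{\sqrt{2\pi}}{4}\,b\,e^{b^2/2}\le\frac{\sqrt{2\pi}}{4\sqrt e}\,e^{b^2}\le0.4\,e^{b^2}.
\]

(ii) For $x\ge b$ we have $\varphi(x+1/b)\le\varphi(x)/e$. Hence, the normal probability of $(b,b+1/b]$ is at least $(1-1/e)\theta$. It follows that
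\[
\PP(b<X_1\le b+1/b)\ge0.6\,\theta,\qquad\PP(X_1>b)\le1.01\,\theta.
\]
Note that $(m-1)\theta\le1/8\le m\theta$. So the probability that one variable lies in $(b,b+1/b]$ and all others are at most $b$ is at least
\[
0.6\,m\theta\left(1-1.01\,(m-1)\theta\right)\ge\frac{0.6}{8}\left(1-\frac{1.01}{8}\right)>\frac1{16}.
\]

(iii) The largest and the smallest of these numbers differ by
\[
b\left(\sqrt{\alpha+w}-\sqrt\alpha\right)+\frac{\sqrt{\alpha+w}}{b}.
\]
In both cases $\alpha\ge w$ and $\alpha<w$, the first term is at most $\sqrt w$, and the second is at most $\sqrt{2w}$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:equal}]
In both examples, the vectors $z_i$ affinely span $\R^s$. For small $\eta>0$, the unit vectors
\[
\tilde z_i=\left(\sqrt{1-\eta^2\|z_i\|_2^2},\ \eta z_i\right)
\]
therefore span $\R^{s+1}$. Their Gram matrix is a correlation matrix, and their mutual distances are at least $\eta\delta$. Errors with this matrix have the form $\tilde\epsilon^{(i)}=\langle\tilde z_i,(\xi_0,\xi)\rangle$. The vector $(\xi_0,\xi)$ is isotropic, and it is log-concave if $\tilde\epsilon$ is. Moreover,
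\begin{equation}\label{eq:lift}
\left|\frac{\tilde\epsilon^{(i)}-\xi_0}{\eta}-\langle z_i,\xi\rangle\right|\le\eta\,\|z_i\|_2^2\,|\xi_0|.
\end{equation}

We apply the original proofs to the errors $\langle z_i,\xi\rangle$. Each of them finds a difference of two maxima of utilities which lies in an interval $I$ with some probability $P\ge1/32$. The length of $I$ depends only on $n$. By Chebyshev's inequality we can fix $\eta$, independently of the distribution, such that the right-hand sides of \eqref{eq:lift} are all at most $|I|/2$ with probability at least $63/64$. Multiply the deterministic utilities by $\eta$. Then the corresponding difference for $\tilde\epsilon$ lies in an interval of length $3\eta|I|$ with probability at least $P/2$. Hence, the lower bounds for $B_2\delta$ and $B_\infty\delta$ decrease by a factor of at most six.
\end{proof}

\end{document}
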